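# Inference for Early-Phase Pandemic Models with Measurement Error: Survival of the Outbreak Is Enough

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regression models for the reproduction number are needed most while an outbreak is growing and its data are noisy. Shi, Morris, Rubin and Huang proved asymptotic normality of a quasi-score estimator for such a model, assuming no measurement error and a Lindeberg condition. They left consistency under measurement error open. We settle this question for their log-autoregressive model. Their online estimator is inconsistent under exponential growth, but a closed-form online estimator is consistent and asymptotically normal on the entire non-extinction set. No growth rate, stationarity or count distribution is assumed. For Gaussian errors the estimator is efficient, and for bounded covariates our design condition is then also necessary. The key fact is that measurement error forces every surviving outbreak to grow faster than $\exp(t^a)$ for all $a<1/2$. Without measurement error, we replace the Lindeberg condition by a strictly weaker one that admits exponential growth.

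## 1. Introduction

In the first weeks of an outbreak, local authorities want to know how transmission responds to mobility, weather or policy, and they have little more than daily case counts to go on. These counts may die out, grow exponentially or pass through several waves. The transmission rate behind them is also disturbed by unrecorded factors. The theory supporting a confidence interval should allow for all of this.

Time-since-infection models (Cori et al., 2013) describe the number $I_t$ of infections on day $t$ through its conditional mean

$$\mu_t=R_t\Lambda_t,\qquad \Lambda_t=\sum_{s=1}^{\eta}\omega_sI_{t-s},\tag{1.1}$$

where $R_t$ is the reproduction number and $\omega$ is the infectiousness profile. Shi, Morris, Rubin and Huang (2022), henceforth SMRH, regress $\log R_t$ on covariates and its own past, and add a measurement error. Their main result (their Theorem 3.1) states that, when this error is absent, the quasi-score estimator $\tilde\gamma_N$ satisfies

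$$V_N^{1/2}(\tilde\gamma_N-\gamma_0)\xrightarrow{d}\mathcal N(0,\mathrm{Id})\tag{1.2}$$

on the non-extinction set, where $V_N$ is the conditional information. The hypotheses are the high-level conditions of Kaufmann (1987). For the model with measurement error they propose an algorithm, LOCAL-QUEST, and leave its consistency open. They conjecture that consistency requires $\log\mu_t$ to be stationary and uniformly ergodic.

Later work known to us does not close this gap. Shi, Zhou and Huang (2024) obtain (1.2) with hospitalization data, but they keep the Lindeberg condition, add an ergodicity condition and have no error term. The theory of count regression with a latent process (Davis, Dunsmuir and Wang, 2000; Barreto-Souza and Chan, 2026) does not allow the factor $\Lambda_t$.

The closest precedents concern branching processes. Dion (1974) proved a version of (1.2) for Galton–Watson processes. Becker (1977) studied which estimators remain useful in a random environment. Equally weighted ratios or log ratios of successive counts were used by Dion and Esty (1979), Pakes and Heyde (1982), and Jiang and Vidyashankar (2025), and our estimator extends that idea to regression. Those analyses concern supercritical processes in a stationary environment, where survival means exponential growth (Tanny, 1977). With arbitrary covariates this implication fails.

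In this paper we prove the analogue of (1.2) under measurement error, using survival as the only information about the size of the outbreak. We show that the result is optimal for Gaussian errors and that LOCAL-QUEST cannot achieve it. Since $\log\mu_t\to\infty$ in our setting, the conjectured stationarity is not needed for consistent estimation. We also weaken the hypotheses of the original theorem in its full generality. All proofs are in the Supplementary Material.

## 2. Method

This section presents the model, the estimator and its confidence regions. Like the theory of SMRH, ours concerns a single county.

### 2.1. A transmission model with measurement error

The known weights $\omega_1,\dots,\omega_\eta$ are positive and sum to one. Write $\underline\omega$ for the smallest, and put $\omega_s=0$ for $s>\eta$. Counts are nonnegative integers, and $I_{1-\eta},\dots,I_0$ are fixed and not all zero. Starting from fixed values, $y_t=\log R_t$ follows model (2.3) of SMRH:

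$$y_t=Z_t^T\beta+\theta_0+\sum_{j=1}^r\theta_jy_{t-j}+\epsilon_t,\qquad \theta_1,\dots,\theta_r\ge0,\quad\sum_{j=1}^r\theta_j<1.\tag{2.1}$$

Put $w_t=(Z_t^T,1)^T$ and $x_t=(w_t^T,y_{t-1},\dots,y_{t-r})^T$, so that $y_t=x_t^T\gamma_0+\epsilon_t$ with $\gamma_0\in\mathbb R^d$. Only $(I_t,Z_t)$ is observed. Let $\mathcal F_t=\sigma(\epsilon_s,I_s:s\le t)$.

**Condition A.** For some $k>2$, $\kappa\in(0,1]$ and $\phi<\infty$:

- (A1) $\epsilon_t$ is independent of $\mathcal F_{t-1}$, with mean zero, variance $\sigma^2>0$ and $\sup_tE|\epsilon_t|^k<\infty$.
- (A2) $E(I_t\mid\mathcal F_{t-1},\epsilon_t)=\mu_t$ and $\operatorname{Var}(I_t\mid\mathcal F_{t-1},\epsilon_t)\le\phi(1+\mu_t^{2-\kappa})$.
- (A3) The $Z_t$ are nonrandom and $\sum_{t\le N}|Z_t|^k=O(N)$.

The errors need not be identically distributed or have densities, and the variance function may be unknown. Random exogenous covariates are handled by conditioning on their path.

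With $L_N=\sum_{t=1}^N\Lambda_t$, define the non-extinction set and the exponential growth set by

$$\mathcal S=\{\Lambda_t>0\text{ for all }t\},\qquad \mathcal X=\{\liminf N^{-1}\log L_N>0\}.$$

Up to a null set, $\mathcal X\subset\mathcal S$. All theorems assume $P(\mathcal S)>0$, and "on $\mathcal S$" means under $P(\cdot\mid\mathcal S)$.

### 2.2. Estimation

We form the estimating equation on the logarithmic scale and give every day the same weight. Let

$$\hat y_t=\log\frac{I_t+1}{\Lambda_t+1},\qquad \hat x_t=(w_t^T,\hat y_{t-1},\dots,\hat y_{t-r})^T.$$

With sums over $r<t\le N$, set

$$\hat G_N=\sum\hat x_t\hat x_t^T,\qquad \hat\gamma_N=\hat G_N^{-1}\sum\hat x_t\hat y_t,\qquad \hat\sigma_N^2=\frac1N\sum(\hat y_t-\hat x_t^T\hat\gamma_N)^2.\tag{2.2}$$

Each new day adds one term to three running sums, so the estimator is online and needs no tuning. The oracle estimator $\gamma_N^{\rm or}$ is defined in the same way from the unobserved $(x_t,y_t)$.

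### 2.3. Uncertainty quantification

By Theorem 3.1(iii) below, the region

$$\{\gamma:(\hat\gamma_N-\gamma)^T\hat G_N(\hat\gamma_N-\gamma)\le\hat\sigma_N^2\chi^2_{d,1-\alpha}\}$$

has asymptotic coverage $1-\alpha$ given survival. No resampling is required.

## 3. Properties of the Estimators and Algorithm

This section treats the model with measurement error, then the model without it, and finally LOCAL-QUEST.

### 3.1. Asymptotic properties under measurement error

Let $S_N=\sum_{r<t\le N}w_tw_t^T$ and $s_N=\lambda_{\min}(S_N)$.

**Theorem 3.1 (Consistency and normality).** *Assume Condition A and $s_N\to\infty$. The following hold on $\mathcal S$.*

*(i) $|\hat\gamma_N-\gamma_0|^2$ is $O_P(1/s_N)$, and is $O(\log N/s_N)$ almost surely. Also $\hat\sigma_N^2\to\sigma^2$ in probability.*

*(ii) $\hat G_N^{1/2}(\hat\gamma_N-\gamma_N^{\rm or})\to0$ in probability.*

*(iii) If $\max_{r<t\le N}w_t^TS_N^{-1}w_t\to0$, then*

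$$\hat\sigma_N^{-1}\hat G_N^{1/2}(\hat\gamma_N-\gamma_0)\xrightarrow{d}\mathcal N(0,\mathrm{Id}).$$

The extra hypothesis in (iii) is automatic if the covariates are bounded or $s_N/N^{2/k}\to\infty$. Nothing is assumed about the growth of the outbreak, because the next result supplies it.

**Theorem 3.2 (Survival forces growth).** *Assume Condition A and let $a<1/2$. Almost surely on $\mathcal S$, for all large $t$,*

$$\mu_t\ge\exp(t^a)\qquad\text{and}\qquad|\hat y_t-y_t|\le\exp(-t^a).$$

The idea is that the errors can be lowered on slightly fewer than $t^{1/2}$ of the first $t$ days while their joint law stays absolutely continuous. An outbreak that is very likely to survive must withstand this reduction, so it must have that much growth to spare.

To state optimality, let $\Gamma_N=E\sum_{r<t\le N}x_tx_t^T$ and $\gamma_{N,h}=\gamma_0+\sigma\Gamma_N^{-1/2}h$. Let $Q_{N,h}$ be the law of $(y_t,I_t)_{t\le N}$ under $\gamma_{N,h}$, given $\Lambda_{N+1}>0$. Call an estimator $T_N$ *regular* if $\sigma^{-1}\Gamma_N^{1/2}(T_N-\gamma_{N,h})$ has a limit law under $Q_{N,h}$ that does not depend on $h$.

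**Theorem 3.3 (Optimality).** *Assume Condition A with Gaussian errors. Suppose that the law of $I_t$ given $(y_s)_{s\le t}$ and $(I_s)_{s<t}$ does not involve $\gamma$.*

*(i) If $s_N$ is bounded, there is $\gamma_1\ne\gamma_0$ such that no estimator is consistent on $\mathcal S$ under both values.*

*(ii) Under the hypotheses of Theorem 3.1(iii), $\hat\gamma_N$ is regular with limit $\mathcal N(0,\mathrm{Id})$. The limit of every regular estimator is a convolution of this law with another, even if the estimator may use $\sigma$ and $R_1,\dots,R_N$.*

### 3.2. Asymptotic properties without measurement error

In the general error-free model of SMRH, the quasi-score $U_N(\gamma)=\sum_{t\le N}\xi_t(\gamma)$ is continuously differentiable near $\gamma_0$. The $\xi_t=\xi_t(\gamma_0)$ are martingale differences with conditional covariances $C_t$, and $V_N=\sum_{t\le N}C_t$. Their theorem requires nonrandom invertible matrices $A_N$ such that, in probability on $\mathcal S$:

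- (K1) $A_N^{-1}V_NA_N^{-T}\to\Xi$, a positive definite random matrix.
- (K2) $\sum_tE\{|A_N^{-1}\xi_t|^2\mathbf 1(|A_N^{-1}\xi_t|>\delta)\mid\mathcal F_{t-1}\}\to0$ for every $\delta>0$.
- (K3) $\sup_{|A_N^T(\gamma-\gamma_0)|\le K}\|A_N^{-1}\{\partial_\gamma U_N(\gamma)+V_N\}A_N^{-T}\|\to0$ for every $K$.

Condition (K2) makes each day negligible. Under exponential growth the last day is not negligible, but its count is large and nearly Gaussian. We therefore use the following condition.

- (K2′) $A_N^{-1}\to0$, and for every $u\in\mathbb R^d$, in probability on $\mathcal S$,
$$\sum_{t\le N}\Big|E\big(e^{iu^TA_N^{-1}\xi_t}\mid\mathcal F_{t-1}\big)-e^{-u^TA_N^{-1}C_tA_N^{-T}u/2}\Big|\to0.$$

**Theorem 3.4.** *Conditions (K1) and (K2) imply (K2′). Under (K1), (K2′) and (K3), there is on $\mathcal S$ a consistent sequence $\tilde\gamma_N$ that solves $U_N=0$ with probability tending to one. It satisfies (1.2) with the square root $V_N^{1/2}=(A_N^{-1}V_NA_N^{-T})^{1/2}A_N^T$.*

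The new hypotheses can be verified from the model itself.

**Condition B.**

- (B1) $y_t=\ell_t(\gamma_0)$ for nonrandom functions $\ell_t$. These and their first three derivatives are bounded near $\gamma_0$, uniformly in $t$.
- (B2) $E(z^{I_t}\mid\mathcal F_{t-1})=\exp\{\mu_t\sum_{j\ge1}\pi_j(z^j-1)\}$, where $\pi_j\ge0$, $\sum j\pi_j=1$ and $\sum j^2\pi_j=\phi<\infty$.
- (B3) $\nu_N=\lambda_{\min}(EV_N)\to\infty$. Either every $\ell_t$ is affine, or $M_N=\sum_{t=1}^NEI_t=o(\nu_N^2)$.

Here $\xi_t(\gamma)=\phi^{-1}\dot\ell_t(\gamma)\{I_t-\mu_t(\gamma)\}$ with $\mu_t(\gamma)=e^{\ell_t(\gamma)}\Lambda_t$, and we write $\dot\ell_t=\dot\ell_t(\gamma_0)$. Condition (B1) covers (2.1) with $\epsilon_t=0$, bounded covariates and known starting values. Condition (B2) covers Poisson counts and negative binomial counts with variance $\phi\mu_t$.

**Theorem 3.5.** *Condition B implies (K1), (K2′) and (K3), and (1.2) then also holds with the symmetric square root. If moreover $P(\mathcal X)>0$ and $\inf_t|\dot\ell_t|>0$, no choice of $A_N$ satisfies both (K1) and (K2).*

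In (2.1) the intercept guarantees $\inf_t|\dot\ell_t|>0$. Thus Theorem 3.4 strictly extends the theorem of SMRH, and the added cases include exponentially growing outbreaks.

### 3.3. Property of the LOCAL-QUEST procedure

We use two features of Algorithm 1 of SMRH. First, on day $N$ it computes $\log\hat R_t^{(N)}$ by running (2.1) without errors at the current estimate $(\beta^{(N)},\theta^{(N)})$. We take the starting values of this recursion to be fixed by the end $\tau_0$ of the initial period. Second, the intercept component of its score equation is

$$\sum_{\tau_0<t\le N}\Big[\frac{I_t}{c_0}-\Lambda_t\exp\Big\{Z_t^T\beta^{(N)}+\theta_0^{(N)}+\sum_{j=1}^r\theta_j^{(N)}\log\hat R_{t-j}^{(N-1)}\Big\}\Big]=0.\tag{3.1}$$

Here $c_0>0$ is their bias correction constant, and $c_0=1$ gives the uncorrected version.

**Theorem 3.6 (Inconsistency).** *Assume Condition A, bounded covariates and $P(\mathcal X)>0$. For every $c_0$, the LOCAL-QUEST estimator fails to converge in probability on $\mathcal X$ to $\gamma_0$, or to any other fixed $\gamma^*$ with $\sum_{j=1}^r|\theta_j^*|<1$.*

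## 4. Examples

Three examples delimit the results. The growth claims in the first two are verified at the end of Section A.

*Exponential growth.* Under Condition A, or under (B1) and (B2), we have $P(\mathcal X)>0$ whenever $\liminf N^{-1}\sum_{t\le N}Ey_t>0$. The negative statements in Theorems 3.5 and 3.6 therefore concern ordinary growing outbreaks.

*Slow growth.* Take $\eta=1$, $r=0$, Poisson counts and $y_t=t^{a-1}+\epsilon_t$ with $1/2<a<1$. Then $P(\mathcal S)>0$, while $\log\mu_t=O(t^a)$ on $\mathcal S$. Hence the threshold $1/2$ in Theorem 3.2 cannot be raised. Theorem 3.1 applies to this asymptotically critical outbreak, since $Z_t=t^{a-1}$ gives $s_N\asymp N^{2a-1}$.

*Quadratic variance.* Take $r=0$, Poisson counts, $\mathcal N(0,2)$ errors and intercept $\theta_0$. The same law of the observations arises from $\mathcal N(0,1)$ errors, intercept $\theta_0+1/2$ and Poisson–lognormal counts with variance $\mu_t+(e-1)\mu_t^2$. So $\gamma_0$ would not be identifiable if (A2) allowed $\kappa=0$.

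## 5. Discussion

Measurement error changes how days should be weighted. Without it, information accrues with the number of cases, and the count-weighted quasi-score is appropriate. With it, a day reveals at most one value of $R_t$, however many cases occur. Count weights then let the last few errors dominate, whereas equal weights recover the oracle estimator.

Theorems 3.1–3.3 require exogenous covariates and a known infectiousness profile. They do not cover policies that react to case counts, depletion of susceptibles or reporting delays. The results are asymptotic, and we have not assessed their accuracy for short series.

# Supplementary Material

Positive constants $c,C$ may change from line to line. We repeatedly use Lévy's zero–one law: $P(F\mid\mathcal F_n)\to\mathbf 1_F$ almost surely for $F\in\mathcal F_\infty$.

## A. Growth on the non-extinction set

Write $y_t=\bar y_t+u_t$, where $\bar y_t=Ey_t$ and $u_t=\sum_{j=0}^{t-1}\psi_j\epsilon_{t-j}$. The $\psi_j\ge0$ decay geometrically. Minkowski's inequality and the Borel–Cantelli lemma give, for every $b>1/k$,

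$$\sup_tE|u_t|^k<\infty,\qquad\sum_{t\le N}|\bar y_t|^k=O(N),\qquad|\epsilon_t|+|u_t|+|y_t|+|x_t|=O(t^b)\ \text{a.s.}\tag{A.1}$$

For nonrandom weights with $\sum_tc_{Nt}^2\le1$, we also have

$$\sum_{t\le N}c_{Nt}u_t=o(\sqrt N)\quad\text{a.s.}\tag{A.2}$$

Indeed, this sum is a linear combination of the errors whose squared coefficients total at most $(\sum\psi_j)^2$. Its $k$th moment is bounded by the Marcinkiewicz–Zygmund inequality, and Borel–Cantelli applies because $k>2$.

Let $\mathcal G_t=\mathcal F_t\vee\sigma(\epsilon_s:s>t)$. Since $(\epsilon_s)_{s>t}$ is independent of $\mathcal F_t$, (A2) also holds given $\mathcal G_{t-1}$. For fixed $n\ge0$, put $m_t=E(I_t\mid\mathcal G_n)$ and $\lambda_t=E(\Lambda_t\mid\mathcal G_n)$. Then $m_t=I_t$ for $t\le n$, and

$$m_t=R_t\lambda_t,\qquad\lambda_t=\sum_s\omega_sm_{t-s}\qquad(t>n).\tag{A.3}$$

If $\Lambda_{n+1}>0$, all the quantities in (A.3) are positive. In that case define

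$$B_n=\exp\Big\{\phi\sum_{t>n}(m_t^{-2}+m_t^{-\kappa})\Big\},\qquad H_n=\Big\{\max_{0\le j<\eta}\frac{I_{t-j}}{m_{t-j}}\ge\frac12\text{ for all }t\ge n+\eta\Big\}.$$

On $H_n$,

$$\Lambda_{t+1}\ge\tfrac12\underline\omega\min_{0\le j<\eta}m_{t-j}\qquad(t\ge n+\eta).\tag{A.4}$$

**Lemma A.1.** *On $\{\Lambda_{n+1}>0\}$, we have $P(H_n\mid\mathcal G_n)\ge1/(4B_n)$. This also holds under (B1) and (B2), with $\kappa=1$ and $\mathcal G_t=\mathcal F_t$.*

*Proof.* Work conditionally on $\mathcal G_n$, and assume $B_n<\infty$. Put $\rho_t=1$ for $t\le n$. For $t>n$ put $\rho_t=I_t/m_t$ and $\zeta_t=(I_t-\mu_t)/m_t$. Then

$$\rho_t=\frac{\mu_t}{m_t}+\zeta_t,\qquad\frac{\mu_t}{m_t}=\sum_sp_{ts}\rho_{t-s},\qquad p_{ts}=\frac{\omega_sm_{t-s}}{\lambda_t},\qquad\sum_sp_{ts}=1.$$

Consequently

$$\rho_t=1+\sum_{n<j\le t}\alpha_{tj}\zeta_j,\tag{A.5}$$

where $\alpha_{tj}=0$ for $t<j$, $\alpha_{jj}=1$, and $\alpha_{tj}=\sum_sp_{ts}\alpha_{t-s,j}\in[0,1]$ for $t>j$.

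Let $Q_t=1+\sum_{n<j\le t}E\zeta_j^2$. Orthogonality and convexity give $E\rho_t^2\le Q_t$ and $E(\mu_t/m_t)^2\le Q_{t-1}$. By (A2), Jensen's inequality and $Q_{t-1}\ge1$,

$$E\zeta_t^2\le\phi(m_t^{-2}+m_t^{-\kappa})Q_{t-1}.$$

Induction gives $Q_t\le B_n$ for all $t$.

Fix $T>n$. The martingale $E(\rho_T\mid\mathcal G_t)$, $n\le t\le T$, starts at 1, and its value at time $t$ is a convex combination of $\rho_t,\dots,\rho_{t-\eta+1}$. Let $F$ be the event that it never falls below $1/2$. Optional stopping gives

$$1\le\tfrac12+E(\rho_T\mathbf 1_F)\le\tfrac12+\{B_nP(F)\}^{1/2}.$$

On $F$ the inequalities defining $H_n$ hold up to time $T$. Let $T\to\infty$. ∎

Let $\epsilon^*$ be an independent copy of the errors. The symmetric variable $X=\epsilon_t-\epsilon_t^*$ satisfies

$$2\sigma^2=EX^2\le\sigma^2+(E|X|^k)^{2/k}P(|X|\ge\sigma)^{1-2/k}.$$

Hence there is $p_0>0$ such that, for all $t$ and all real $z$,

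$$P(\epsilon_t^*\le\epsilon_t-\sigma)\ge p_0,\qquad P(|\epsilon_t-z|\ge\sigma/2)\ge p_0.\tag{A.6}$$

The next lemma combines the product-measure argument of Kakutani (1948) with a perturbation similar to sprinkling in percolation (Aizenman et al., 1983).

**Lemma A.2.** *Let $0<a<1/2$. There are $c,\delta>0$, independent of $n$, such that on $\{P(\mathcal S^c\mid\mathcal F_n)\le\delta\}$,*

$$P\big(\lambda_t\ge c\,e^{(t-n)^a}\text{ for all }t>n\mid\mathcal F_n\big)\ge\tfrac12.$$

*Proof.* Choose $a'\in(a,1/2)$, and set

$$h_j=j^{a'-1},\qquad\Pi=\prod_{j\ge1}(1+h_j^2)<\infty,\qquad\delta=\frac1{32\Pi}.$$

Work conditionally on $\mathcal F_n$, on the stated event. Then $\Lambda_{n+1}>0$, and (A.3) makes each $\lambda_t$ a function of $\epsilon=(\epsilon_s)_{s>n}$.

*Step 1: a first moment bound.* Let $D$ be the set of error sequences for which $\lambda_t\ge\underline\omega/2$ for all $t>n$. On $\mathcal S$ we have $\Lambda_t\ge\underline\omega$, so Markov's inequality gives $P(\mathcal S\mid\mathcal G_n)\le\inf_{t>n}\lambda_t/\underline\omega$. This is below $1/2$ when $\epsilon\notin D$. Therefore $P(\epsilon\notin D)\le2\delta$.

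*Step 2: lowering the errors.* Divide the days after $n$ into consecutive blocks of length $\eta$. Select block $j$ with probability $h_j$, independently of everything else. Call it *marked* if it is selected and $\epsilon_t^*\le\epsilon_t-\sigma$ throughout the block. Define $\epsilon'=\epsilon^*$ on marked blocks and $\epsilon'=\epsilon$ elsewhere.

The blocks of $\epsilon'$ are independent. Let $P_j$ and $P_j'$ be the laws of block $j$ of $\epsilon$ and $\epsilon'$. An unselected block is unchanged, and a changed block is a selected block of $\epsilon^*$. Hence

$$(1-h_j)P_j\le P_j'\le(1+h_j)P_j.$$

The density $dP_j'/dP_j$ thus has mean one and second moment at most $1+h_j^2$. The products of these densities form an $L^2$-bounded martingale. Its limit is the density of the law of $\epsilon'$ with respect to that of $\epsilon$, and has second moment at most $\Pi$. By Cauchy–Schwarz,

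$$P(\epsilon'\notin D)\le(2\delta\Pi)^{1/2}=\tfrac14.$$

*Step 3: comparing the means.* Use primes for quantities computed from $\epsilon'$ through (2.1) and (A.3). Since $\theta_1,\dots,\theta_r\ge0$, we have $R_t'\le R_t$ always, and $R_t'\le e^{-\sigma}R_t$ on marked blocks.

Put $g_t=\max_{1\le s\le\eta}m'_{t-s}/m_{t-s}$, reading ratios at times up to $n$ as 1. Then $\lambda_t'\le g_t\lambda_t$ and $m_t'/m_t\le g_tR_t'/R_t$. So $g_t$ is nonincreasing, and across a marked block it is multiplied by at most $e^{-\sigma}$. If $\mathcal K_t$ counts the marked blocks ending before day $t$, then

$$\lambda_t\ge e^{\sigma\mathcal K_t}\lambda_t'.$$

*Step 4: counting marks.* By (A.6), the marks stochastically dominate independent Bernoulli variables with means $p_0^\eta h_j$. The sum of the first $j$ of these is almost surely asymptotic to $p_0^\eta j^{a'}/a'$. Since $a'>a$, there is $C$, independent of $n$, with

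$$P\{\sigma\mathcal K_t\ge(t-n)^a-C\text{ for all }t>n\}\ge\tfrac34.$$

Intersect this event with $\{\epsilon'\in D\}$ and take $c=\underline\omega e^{-C}/2$. ∎

*Proof of Theorem 3.2.* Fix $1/k<b<a<1/2$, and let $Y_n=\sup_{t>n}|y_t|/(t-n)^b$.

For a large constant $K_0$, the partial sums of $|\bar y_t|^k-K_0$ tend to $-\infty$. So for infinitely many $n$, the $n$th partial sum is at least every later one. For these $n$ we have $|\bar y_t|^k\le K_0(t-n)$ for all $t>n$. By (A.1) and $bk>1$, $EY_n^k$ is bounded along these $n$.

Fatou's lemma now gives $\liminf_nE(Y_n\mid\mathcal F_n)<\infty$ almost surely. Thus there is almost surely an integer $K$ such that $P(Y_n>K\mid\mathcal F_n)\le1/4$ infinitely often.

On $\mathcal S$, Lemma A.2 applies for all large $n$ by Lévy's law. Hence, for infinitely many $n$, the $\mathcal G_n$-measurable event

$$\big\{m_t\ge c\exp\{(t-n)^a-K(t-n)^b\}\text{ for all }t>n\big\}$$

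has probability at least $1/4$ given $\mathcal F_n$. On this event $B_n\le B(K)$, a finite constant independent of $n$.

Let $F=\{\liminf t^{-a}\log\Lambda_t\ge1\}$. Lemma A.1 and (A.4) show that, on $\mathcal S$,

$$P(F\mid\mathcal F_n)\ge\frac1{16B(K)}\quad\text{infinitely often.}$$

By Lévy's law, $F$ holds almost surely on $\mathcal S$. Since $a$ can be arbitrarily close to $1/2$ and $y_t=O(t^b)$, both $t^{-a}\log\Lambda_t$ and $t^{-a}\log\mu_t$ tend to infinity on $\mathcal S$ for every $a<1/2$.

When $\mu_t\ge1$, Chebyshev's inequality gives

$$P\big(|I_t/\mu_t-1|>\mu_t^{-\kappa/4}\mid\mathcal G_{t-1}\big)\le2\phi\mu_t^{-\kappa/2}.$$

These bounds are summable on $\mathcal S$. By the conditional Borel–Cantelli lemma,

$$\hat y_t-y_t=\log\frac{I_t+1}{\mu_t}-\log\Big(1+\frac1{\Lambda_t}\Big)=O(\mu_t^{-\kappa/4}+\Lambda_t^{-1})$$

almost surely on $\mathcal S$. This proves the second assertion. ∎

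*Verification of the examples.* Take $n=0$. For the first example put $J_t=\sum_{s=1}^\eta(\sum_{j\ge s}\omega_j)\log m_{t-s+1}$. For $t>\eta$, Jensen's inequality gives

$$J_t-J_{t-1}=\log m_t-\sum_s\omega_s\log m_{t-s}\ge y_t.$$

By (A.2), $\liminf J_t/t>0$ almost surely. Since $m_{t+1}\ge\underline\omega R_{t+1}\max_{0\le j<\eta}m_{t-j}$ and $y_t=o(t)$, the means grow exponentially. Lemma A.1 and (A.4) give $P(\mathcal X)>0$.

In the second example $\log m_t\sim t^a/a$ almost surely, so the same argument gives $P(\mathcal S)>0$. The nonnegative martingale $I_t/m_t$ is almost surely bounded, which gives the upper bound on growth.

## B. Proofs of Theorems 3.1 and 3.3

We use the following fact about positive definite $d\times d$ matrices and their symmetric roots:

$$B_N^{-1/2}G_NB_N^{-1/2}\to\mathrm{Id}\quad\Longrightarrow\quad T_N:=G_N^{1/2}B_N^{-1/2}\to\mathrm{Id}.\tag{B.1}$$

Indeed, $\operatorname{tr}(T_N^TT_N)\to d$. Operator monotonicity of the square root gives $\operatorname{tr}T_N=\operatorname{tr}(B_N^{-1/4}G_N^{1/2}B_N^{-1/4})\to d$. Hence $\|T_N-\mathrm{Id}\|_F^2\to0$.

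*Proof of Theorem 3.1.* Sums run over $r<t\le N$. Put

$$G_N=\sum x_tx_t^T,\qquad\Delta_N=\sigma^{-1}\Gamma_N^{-1/2}\sum x_t\epsilon_t.$$

Write $x_t=\bar x_t+(0,\mathbf u_t^T)^T$, where $\bar x_t=Ex_t$ and $\mathbf u_t=(u_{t-1},\dots,u_{t-r})^T$. Terms involving $\mathbf u_t$ are absent if $r=0$.

*Step 1: the oracle design.* We have $\mathbf u_{t+1}=\Theta\mathbf u_t+e_1\epsilon_t$, where the companion matrix $\Theta$ has spectral radius below one. The equation $\Sigma=\Theta\Sigma\Theta^T+\sigma^2e_1e_1^T$ has a unique solution. It is positive definite and is the limit of $E\mathbf u_t\mathbf u_t^T$.

The strong laws for independent variables and for martingales give $N^{-1}\sum\epsilon_t^2\to\sigma^2$ and $N^{-1}\sum\mathbf u_t\epsilon_t\to0$. Also $|\mathbf u_N|^2=o(N)$ by (A.1). So $N^{-1}\sum\mathbf u_t\mathbf u_t^T$ solves the equation for $\Sigma$ up to $o(1)$, and hence converges to $\Sigma$ almost surely.

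Split a vector $v=(v_1,v_2)$ according to $w_t$ and the lags. For large $N$,

$$v^T\Gamma_Nv\ge\sum(v^T\bar x_t)^2+cN|v_2|^2,\qquad v_1^TS_Nv_1\le2\sum(v^T\bar x_t)^2+CN|v_2|^2,$$

where the second inequality uses (A.1). Therefore

$$\Gamma_N\succeq c\operatorname{diag}(S_N,N\,\mathrm{Id}_r).\tag{B.2}$$

Since $s_N\le N$, this gives $\lambda_{\min}(\Gamma_N)\ge cs_N\to\infty$.

For each coordinate of $\Gamma_N^{-1/2}\bar x_t$, the sum of squares over $t$ is at most one. By (B.2), $|\Gamma_N^{-1/2}(0,v_2^T)^T|\le CN^{-1/2}|v_2|$. So (A.2) shows that the normalized cross terms between $\bar x_t$ and $\mathbf u_t$ vanish. We conclude that

$$\Gamma_N^{-1/2}G_N\Gamma_N^{-1/2}\to\mathrm{Id}\quad\text{a.s.}\tag{B.3}$$

*Step 2: the oracle score.* We have $E|\Delta_N|^2=d$. Lemma 1(iii) of Lai and Wei (1982) applies to predictable regressors and martingale difference errors with bounded conditional moments of some order above two. When $G_N$ is eventually invertible and $\lambda_{\max}(G_N)\to\infty$, it gives

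$$\Big|G_N^{-1/2}\sum x_t\epsilon_t\Big|^2=O(\log\lambda_{\max}(G_N))\quad\text{a.s.}$$

By (B.3) and $\operatorname{tr}\Gamma_N=O(N)$, it follows that $|\Delta_N|^2=O(\log N)$ almost surely.

Under the hypothesis of (iii), (A.1) and (B.2) give $\max_t|\Gamma_N^{-1/2}x_t|\to0$ almost surely. With (B.3), this implies $\sum|\Gamma_N^{-1/2}x_t|^kE|\epsilon_t|^k\to0$. So $\Delta_N$ satisfies the conditional Lindeberg condition, and its conditional covariance tends to $\mathrm{Id}$.

These two properties give stable convergence to $\mathcal N(0,\mathrm{Id})$ (Hall and Heyde, 1980, Corollary 3.1). The limiting covariance is nonrandom, so

$$\Delta_N\xrightarrow{d}\mathcal N(0,\mathrm{Id})\quad\text{under both }P\text{ and }P(\cdot\mid\mathcal S).\tag{B.4}$$

*Step 3: the observed data.* Let $\hat\epsilon_t=\hat y_t-\hat x_t^T\gamma_0$. By Theorem 3.2, both $\hat x_t-x_t$ and $\hat\epsilon_t-\epsilon_t$ are $O(e^{-t^{1/4}})$ on $\mathcal S$. By (A.1), the three differences

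$$\hat G_N-G_N,\qquad\sum(\hat x_t\hat\epsilon_t-x_t\epsilon_t),\qquad\sum(\hat\epsilon_t^2-\epsilon_t^2)$$

are almost surely bounded on $\mathcal S$. Thus (B.3) holds there for $\hat G_N$, and

$$\Gamma_N^{1/2}(\hat\gamma_N-\gamma_0)=\{\mathrm{Id}+o(1)\}\{\sigma\Delta_N+o(1)\}\quad\text{a.s. on }\mathcal S.\tag{B.5}$$

The same expansion holds for $\gamma_N^{\rm or}$. Also

$$N\hat\sigma_N^2=\sum\hat\epsilon_t^2-|\hat G_N^{1/2}(\hat\gamma_N-\gamma_0)|^2=\sum\epsilon_t^2+O_P(1).$$

Finally, $\hat G_N^{1/2}\Gamma_N^{-1/2}\to\mathrm{Id}$ by (B.1). All three assertions now follow from (B.2), (B.5) and Step 2. ∎

*Proof of Theorem 3.3.* (i) Take unit eigenvectors of $S_N$ for the eigenvalue $s_N$, and let $v$ be a limit point. Since $S_N$ increases, $\sum_{t>r}(w_t^Tv)^2\le\sup_N s_N<\infty$.

Put $\gamma_1=\gamma_0+(v^T,0)^T$. Under $\gamma_1$, the variables $y_t-x_t^T\gamma_0$ are independent $\mathcal N(w_t^Tv,\sigma^2)$. A square-summable shift of an i.i.d. Gaussian sequence gives an equivalent law (Kakutani, 1948). The conditional law of the counts given $(y_t)$ is unchanged, so $P_{\gamma_1}$ and $P_{\gamma_0}$ are equivalent on $\mathcal F_\infty$. Limits in probability on $\mathcal S$ therefore agree under the two measures.

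(ii) By (B.3), the likelihood ratio of $\gamma_{N,h}$ to $\gamma_0$ for $(y_t,I_t)_{t\le N}$ is

$$\mathcal L_N=\exp\{h^T\Delta_N-|h|^2/2+o_P(1)\}.$$

Both $\mathcal L_N$ and its limit in law have mean one, so $\mathcal L_N$ is uniformly integrable. The events $\mathcal S_N=\{\Lambda_{N+1}>0\}$ decrease to $\mathcal S$. By (B.4),

$$P_{\gamma_{N,h}}(\mathcal S_N)=E(\mathcal L_N\mathbf 1_{\mathcal S_N})\to P(\mathcal S).$$

Hence $dQ_{N,h}/dQ_{N,0}=\mathcal L_N\{1+o(1)\}$. Moreover, $P(\cdot\mid\mathcal S_N)\to P(\cdot\mid\mathcal S)$ in total variation. So the family $Q_{N,h}$ is locally asymptotically normal, with central sequence $\Delta_N$ and identity information.

Regularity of $\hat\gamma_N$ follows from (B.5) and Le Cam's third lemma. The last assertion is the convolution theorem for such families (Hájek, 1970). ∎

## C. Proofs of theorems in Section 3.2

*Proof of Theorem 3.4.* Fix $u$ and put $X_t=u^TA_N^{-1}\xi_t$, $\sigma_t^2=E(X_t^2\mid\mathcal F_{t-1})$ and $D_t=|E(e^{iX_t}\mid\mathcal F_{t-1})-e^{-\sigma_t^2/2}|$, suppressing $N$. For every $\delta>0$, Taylor's formula gives

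$$D_t\le\delta\sigma_t^2+E\{X_t^2\mathbf 1(|X_t|>\delta)\mid\mathcal F_{t-1}\}+\sigma_t^4.$$

Under (K1) and (K2), $\sum\sigma_t^2=O_P(1)$ and $\max_t\sigma_t^2=o_P(1)$ on $\mathcal S$. Thus $\sum D_t\to0$, and $A_N^{-1}V_nA_N^{-T}\to0$ for each fixed $n$. By (K1), some $V_n$ is positive definite with positive probability on $\mathcal S$. Hence $A_N^{-1}\to0$, and (K2′) holds.

Now assume (K1), (K2′) and (K3). We use conditional characteristic functions, in the manner of Jacod, Kłopotowski and Mémin (1982). Fix $n,K,\delta$. Let $\tau$ be the largest $t\in[n,N]$ with $\sum_{n<j\le t}\sigma_j^2\le K$ and $\sum_{n<j\le t}D_j\le\delta$. Put

$$\mathcal E=\exp\sum_{n<t\le\tau}(iX_t+\sigma_t^2/2).$$

Then $|\mathcal E|\le e^{K/2}$. Since $\{\tau\ge t\}\in\mathcal F_{t-1}$, telescoping gives $|E(\mathcal E\mid\mathcal F_n)-1|\le e^{K/2}\delta$.

Let $v=u^T\Xi u$. Take $F\in\mathcal F_\infty$ with $F\subset\mathcal S\cap\{v<K\}$, and put $g=\mathbf 1_Fe^{-v/2}$. Then

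$$|E\{g(\mathcal E-1)\}|\le e^{K/2}\{\delta+2E|g-E(g\mid\mathcal F_n)|\}.$$

On $F$ we have $\tau=N$ with probability tending to one, and the first $n$ terms vanish as $N\to\infty$. So the left side equals

$$\Big|E\,\mathbf 1_F\big(e^{iu^TA_N^{-1}U_N(\gamma_0)}-e^{-v/2}\big)\Big|+o(1).$$

Let $N\to\infty$, then $\delta\to0$ and $n\to\infty$, and finally $K\to\infty$. This shows that $A_N^{-1}U_N(\gamma_0)$ converges stably on $\mathcal S$ to $\Xi^{1/2}\mathcal Z$, with $\mathcal Z$ standard normal and independent of $\Xi$.

Put $f_N(h)=A_N^{-1}U_N(\gamma_0+A_N^{-T}h)$. By (K1) and (K3), $f_N(h)=f_N(0)-\Xi h+o_P(1)$ uniformly on balls. Thus $h\mapsto h+\Xi^{-1}f_N(h)$ maps a sufficiently large ball into itself, with probability arbitrarily close to one for large $N$. Brouwer's theorem gives a zero of $f_N$ in that ball.

A zero $\hat h$ of least norm is therefore $O_P(1)$, and $\hat h=\Xi^{-1}f_N(0)+o_P(1)$. Take $\tilde\gamma_N=\gamma_0+A_N^{-T}\hat h$. It is consistent because $A_N^{-1}\to0$, and stable convergence gives (1.2). ∎

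The next lemma is a renewal version of results on varying environments by Dolgopyat et al. (2018) and Kersting (2020). We prove it directly. Write $\bar m_t=EI_t$.

**Lemma C.1.** *Assume (B1), (B2) and $P(\mathcal S)>0$. Then $\sum_{t\ge1}1/\bar m_t<\infty$, and $\mu_t/\bar m_t\to W$ in $L^2$, where $W>0$ almost surely on $\mathcal S$.*

*Proof.* Let $\Phi(v)=\sum\pi_j(1-e^{-jv})$, so that $\Phi(v)\le1-e^{-v}$. For a sequence $q_s\in[0,1]$, put

$$v_t=\sum_s\omega_sR_{t+s}q_{t+s},\qquad\Psi_t=\sum_{j\le t}I_j\sum_{s>t}\omega_{s-j}R_sq_s.$$

Then $\Psi_t-\Psi_{t-1}=v_tI_t-q_t\mu_t$.

Choose $q_t=\Phi(\infty)$ for $t>T$, and define $q_t=\Phi(v_t)$ backwards for $t\le T$. By (B2), $(e^{-\Psi_t})_{t\le T}$ is a martingale with terminal value $P(I_s=0\text{ for all }s>T\mid\mathcal F_T)$. Let $T\to\infty$ along a subsequence on which every $q_t$ converges. The limiting sequence satisfies $q_t=\Phi(v_t)$ and

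$$P(\mathcal S^c\mid\mathcal F_t)=e^{-\Psi_t}.$$

In particular $\Psi_0>0$, and $\Psi_n\to\infty$ on $\mathcal S$.

Fix $n$, work on $\{\Psi_n>0\}$, and put $l_t=E(\Psi_t\mid\mathcal F_n)$. Let $m_t$ be as in (A.3). The $R_t$ are bounded above and away from zero. So for $t>n$ we have $v_t\le C$, and $m_j\le Cm_t$ for $t-\eta\le j\le t$. It follows that

$$l_t\le Cm_tv_t,\qquad l_t-l_{t-1}=m_t\{v_t-\Phi(v_t)\}\ge cm_tv_t^2\ge c\,l_t^2/m_t.$$

Hence $1/l_{t-1}-1/l_t\ge c/m_t$, and summing gives

$$\sum_{t>n}1/m_t\le C/\Psi_n.$$

The case $n=0$ is the first assertion. The general case shows that $B_n\to1$ on $\mathcal S$.

The ratios $\bar m_{t+1}/\bar m_t$, $t\ge1$, are bounded above and away from zero. Also $\inf_{t>n}m_t/\bar m_t>0$, because both sequences are positive and solve (A.3). By (A.4), $H_n$ therefore implies $\liminf\mu_t/\bar m_t>0$. Lemma A.1 and Lévy's law show that this last event holds almost surely on $\mathcal S$.

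Finally, take $n=0$ in (A.5). We have $\sum E\zeta_j^2=\phi\sum1/\bar m_j<\infty$, and $p_{ts}\ge c$ for $t>\eta$. Fix $j$ and $t\ge\max(j,\eta)$, and suppose that $\alpha_{t-\eta+1,j},\dots,\alpha_{tj}$ lie in an interval $J$. Then the next $\eta$ values lie in $J\cap\{c\alpha_{t+1,j}+(1-c)J\}$. So $\alpha_{tj}$ converges as $t\to\infty$.

By orthogonality and dominated convergence, $\rho_t$ has an $L^2$ limit $W$. The convex combinations $\mu_t/\bar m_t$ have the same limit, and $W\ge\liminf\mu_t/\bar m_t>0$ on $\mathcal S$. ∎

**Lemma C.2.** *Assume Condition B, or Condition A with bounded covariates. If $P(\mathcal X)>0$, then $\Lambda_N/L_N$ does not tend to zero in probability on $\mathcal X$.*

*Proof.* We have $\Lambda_{t+1}\le I_t+\Lambda_t/\underline\omega$. So on $\mathcal X$,

$$0\le\log(L_{t+1}/L_t)\le C+|y_t|+(I_t/\mu_t)^{1/2},$$

and the right side is bounded in $L^2$ there. If $\Lambda_N/L_N\to0$ in probability on $\mathcal X$, these logarithms tend to zero in $L^1$ on $\mathcal X$. By averaging, so does $N^{-1}\log L_N$. This contradicts the definition of $\mathcal X$. ∎

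*Proof of Theorem 3.5.* Here $C_t=\phi^{-1}\mu_t\dot\ell_t\dot\ell_t^T$. Take $A_N=(EV_N)^{1/2}$.

*Condition (K1).* Put $g_{Nt}=(\bar m_t/\phi)^{1/2}A_N^{-1}\dot\ell_t$. Then $\sum_tg_{Nt}g_{Nt}^T=\mathrm{Id}$, and $g_{Nt}\to0$ for fixed $t$. By Lemma C.1,

$$E\|A_N^{-1}V_NA_N^{-1}-W\,\mathrm{Id}\|\le\sum_t|g_{Nt}|^2E|\mu_t/\bar m_t-W|\to0.$$

So (K1) holds with $\Xi=W\,\mathrm{Id}$. Applying (B.1) along almost surely convergent subsequences, the symmetric root satisfies $V_N^{1/2}A_N^{-1}\to W^{1/2}\mathrm{Id}$ in probability on $\mathcal S$. It may therefore be used in (1.2).

*Condition (K2′).* Put $a_t=u^TA_N^{-1}\dot\ell_t/\phi$, so that $\max_t|a_t|\to0$. The conditional characteristic function is $e^{\mu_t\chi(a_t)}$, where

$$\chi(a)=\sum\pi_j(e^{ija}-1-ija)=-\phi a^2/2+o(a^2).$$

The exponential is 1-Lipschitz on the left half-plane. So the sum in (K2′) is at most $o(1)\sum\phi\mu_ta_t^2=o_P(1)$.

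*Condition (K3).* We have

$$-\phi\,\partial_\gamma U_N(\gamma)=\sum\mu_t(\gamma)\dot\ell_t(\gamma)\dot\ell_t(\gamma)^T-\sum\ddot\ell_t(\gamma)\{I_t-\mu_t(\gamma)\}.\tag{C.1}$$

All bounds below are uniform over $|A_N(\gamma-\gamma_0)|\le K$. On this set $|\gamma-\gamma_0|\le K\nu_N^{-1/2}$, so $\mu_t(\gamma)=\mu_t\{1+o(1)\}$ uniformly in $t$. This settles the affine case.

In the other case,

$$\sum\mu_t|A_N^{-1}\{\dot\ell_t(\gamma)-\dot\ell_t\}|^2=O_P(M_N/\nu_N^2)=o_P(1).$$

By Cauchy–Schwarz, the first sum in (C.1) differs from $\phi V_N$ by $o_P(1)$ after normalization. It remains to show that the second sum is $o_P(\nu_N)$. It splits into three parts:

$$\begin{aligned}
\sum\ddot\ell_t(\gamma_0)(I_t-\mu_t)&=O_P(M_N^{1/2}),\\
\sum\{\ddot\ell_t(\gamma)-\ddot\ell_t(\gamma_0)\}(I_t-\mu_t)&=O_P\Big(\nu_N^{-1/2}\sum\bar m_t^{1/2}\Big)=O_P(\nu_N^{-1/2}M_N^{3/4}),\\
\sum\ddot\ell_t(\gamma)\{\mu_t-\mu_t(\gamma)\}&=O_P(M_N^{1/2}+M_N/\nu_N).
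\end{aligned}$$

The first line uses orthogonality. The second uses Lemma C.1 and Hölder's inequality, $\sum\bar m_t^{1/2}\le M_N^{3/4}(\sum1/\bar m_t)^{1/4}$. The third uses Cauchy–Schwarz, (K1) and

$$|\mu_t(\gamma)-\mu_t|\le C\mu_t\{|\dot\ell_t^T(\gamma-\gamma_0)|+|\gamma-\gamma_0|^2\}.$$

Each part is $o_P(\nu_N)$ because $M_N=o(\nu_N^2)$.

*Failure of (K2).* Suppose that (K1) and (K2) hold for some $A_N$. Then $A_N^{-1}C_NA_N^{-T}\to0$, so $C_N\preceq o_P(1)V_N$ on $\mathcal S$. Both $R_t$ and $|\dot\ell_t|$ are bounded above and away from zero. Taking traces therefore gives $\Lambda_N/L_N\to0$ in probability on $\mathcal S$, contrary to Lemma C.2. ∎

## D. Proof of Theorem 3.6

Suppose that the estimator converges to $\gamma^*$ in probability on $\mathcal X$. Let $\ell_t(\gamma)$ solve the error-free recursion with the algorithm's starting values. Near $\gamma^*$ this recursion is a contraction with bounded input. So $\ell_t$ is bounded and Lipschitz there, uniformly in $t$.

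The exponential in (3.1) thus equals $e^{\ell_t(\gamma^*)}+o_P(1)$ on $\mathcal X$, uniformly in $t$. Consequently

$$I_N=P_N+o_P(L_N),\qquad P_N=c_0\sum_{\tau_0<t\le N}e^{\ell_t(\gamma^*)}\Lambda_t-\sum_{\tau_0<t<N}I_t,$$

and $P_N$ is $\mathcal F_{N-1}$-measurable.

By Lemma C.2, there is $c>0$ such that the events $F_N=\{\Lambda_N\ge cL_N\}\in\mathcal F_{N-1}$ satisfy $P(\mathcal X\cap F_N)\ge c$ along a subsequence. By Theorem 3.2, $I_N/\mu_N\to1$ on $\mathcal X$. Also $y_N=O_P(1)$. On $\mathcal X\cap F_N$ it follows that $R_N=P_N/\Lambda_N+o_P(1)$, and hence

$$\epsilon_N=z_N+o_P(1),\qquad z_N=\log(P_N/\Lambda_N)-x_N^T\gamma_0.\tag{D.1}$$

Set $z_N=0$ where the logarithm is undefined. Then $z_N$ is $\mathcal F_{N-1}$-measurable.

On the other hand, $\epsilon_N$ is independent of $\mathcal F_{N-1}$, and $P(\mathcal X\mid\mathcal F_{N-1})\to\mathbf 1_{\mathcal X}$ in $L^1$. By (A.6), along the subsequence,

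$$P\big(\mathcal X\cap F_N\cap\{|\epsilon_N-z_N|\ge\sigma/2\}\big)\ge p_0P(\mathcal X\cap F_N)-o(1)\ge p_0c-o(1).$$

This contradicts (D.1). ∎
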